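# The Cost of Near-Optimal Cross-Layer Control in Bounded-Degree Wireless Networks: Tight Conditional Bounds and a Gap Between Two-Hop and Three-Hop Interference

Claude

*Autonomous unpublished manuscript*

**Abstract—** Eryilmaz, Ozdaglar, Shah and Modiano gave a throughput-optimal cross-layer algorithm for secondary interference. They proposed extending it to higher-order interference and using it to estimate the capacity region. Its work per stage is polynomial, but its backlog guarantee is exponential in the number of nodes $N$. We determine how far such guarantees can be improved when computation and backlog are both counted.

Consider networks of fixed maximum degree that carry $k$ flows, or any traffic to and from $k$ gateways. Under secondary interference, a fraction $1-\varepsilon$ of the capacity region can be achieved and estimated at cost $(k/\varepsilon)^{O(k)}N^{O(1)}$. For fixed $k$ this is fully polynomial. Under $q$-hop interference with fixed $q\ge3$ and fixed $k\ge 2$, the optimal dependence on the accuracy is instead $\exp\exp\Theta(\sqrt{\log(1/\varepsilon)})$. The lower bound here assumes the randomized Exponential Time Hypothesis (ETH) and a sufficiently large constant degree. At such degrees, and assuming Gap-ETH, both factors $k^{\Omega(k)}$ and $(1/\varepsilon)^{\Omega(k)}$ are necessary for secondary interference. Without a degree bound, estimating the capacity of a single flow under secondary interference within a factor better than two is NP-hard.

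## I. Introduction

Back-pressure control [2] achieves the capacity region of a multi-hop wireless network, but under secondary interference it solves an NP-hard problem in each slot. Building on the randomized method of [3], Eryilmaz, Ozdaglar, Shah and Modiano [1] replaced this step by distributed PICK and COMPARE operations of polynomial complexity. They observed that the approach extends to higher-order interference, and they used it to trace the capacity region of two flows on a grid. Their bounds, however, depend on the probability of picking an optimal schedule, which can be exponentially small in $N$.

With a separate flow on each link, polynomial computation and polynomial backlog are known to be incompatible under standard assumptions [8]. This does not settle the case of a few long flows, as in the experiment of [1], or of many users who share a few gateways. We study these cases on arbitrary bounded-degree topologies. Our measure of *cost* bounds both the computation per slot and the mean backlog.

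First, we show that under secondary interference a fraction $1-\varepsilon$ of the capacity region can be achieved at cost $(k/\varepsilon)^{O(k)}N^{O(1)}$, where $k$ is the number of gateways. The scheme works with the congestion controller of [1], and it estimates the capacity region within the same time bound (Theorems 1 and 2).

Second, we prove that this cost is optimal in each parameter, for a sufficiently large constant degree. Under Gap-ETH, the factor $k^{\Omega(k)}$ is needed even to achieve a small constant fraction of capacity. At fixed accuracy, polynomial cost is therefore possible up to $k=\Theta(\log N/\log\log N)$ and no further (Theorem 3). Under ETH, the factor $(1/\varepsilon)^{\Omega(k)}$ is also needed (Theorem 4).

Third, we show that higher-order interference behaves differently. Under ETH, for each $q\ge3$, two flows on a bounded-degree network already require cost $\exp\exp\Omega(\sqrt{\log(1/\varepsilon)})$ (Theorem 5). Our algorithm matches this function. For a fixed number $k\ge2$ of gateways, the picture is as follows, with factors $N^{O(1)}$ omitted.

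| Interference | Time to estimate the capacity region to accuracy $1-\varepsilon$ |
|---|---|
| primary, $q=1$ | polynomial, even exactly [4] |
| secondary, $q=2$ | $(1/\varepsilon)^{O(k)}$; for large $k$ the exponent has optimal order under ETH |
| $q\ge3$ | $\exp\exp\Theta(\sqrt{\log(1/\varepsilon)})$ under ETH |

Finally, we show that the degree bound cannot be dropped, even for one flow (Theorem 6).

Hardness results for capacity and scheduling go back to Arikan [5]; see also [6], [7], [8]. Approximation schemes are known for geometric networks [9] and for networks of polynomial growth [10]. The closest work on general topologies is that of Klasing, Morales and Pérennes [11], who proved NP-hardness and gave constant-factor approximations for traffic to one gateway. Bonifaci et al. obtained a 4-approximation for a related gathering problem [12], and derived hardness results for its flow time from induced matchings [13].

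Our algorithm uses the local ratio principle [14] to reduce the link weights until they define a metric of nearly linear growth. Campbell et al. [15] proved that unweighted graphs of linear growth rate $c$ have treewidth $O(c^2)$, and that expanders can have treewidth $\Omega(c\log c)$. We need a weighted and sharper bound, which we obtain with the random partition of Calinescu, Karloff and Rabani [16]. The drift analysis is standard [1], [17].

Section II gives the model. Sections III and IV describe and analyze a generic scheme, and Section V constructs its scheduler. Section VI proves the lower bounds.

Unless stated otherwise, constants in $O(\cdot)$ may depend on the degree bound and on $q$. For link weights $w$ and a set $A$ of links, we write $w(A)=\sum_{e\in A}w_e$.

## II. System Model and Goal

The network is an undirected graph $\mathcal G=(\mathcal N,\mathcal L)$ with $N$ nodes, $L$ links and maximum degree at most $\Delta$. Time is slotted, and an active link carries one packet per slot.

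Under *$q$-hop interference*, two distinct links conflict if an end of one is within $q-1$ hops of an end of the other. Equivalently, their distance in the line graph is at most $q$. The secondary model of [1] is $q=2$. A *schedule* is a set of pairwise non-conflicting links.

Let $I^i(f)$ be the set of links at line-graph distance at most $iq$ from $f$, including $f$, and let $I(f)=I^1(f)$. With $\chi=2\Delta^q$ we have $|I^i(f)|\le\chi^i$. Greedy coloring partitions $\mathcal L$ into $\chi$ schedules.

A flow is a pair $(n,d)$ of distinct nodes in the same component. We assume that there are at most $k\le N$ nodes, called *gateways*, such that every flow begins or ends at one of them. This holds in particular when there are at most $k$ flows.

*Definition 1 (Capacity region):* The region $\mathcal C$ consists of the rate vectors $x\ge0$ that can be routed so that the vector of link loads lies in the convex hull of the schedules (see [2]). For $x\ne0$, let $\lambda(x)=\max\{\lambda:\lambda x\in\mathcal C\}$.

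The region is convex and closed under decreasing coordinates. Each gateway lies on at most one active link, so

$$\sum_{(n,d)}x_{n,d}\le k\qquad(x\in\mathcal C).\tag{1}$$

For weights $w\ge0$, let $\mathrm{dist}_w$ be the shortest-path distance, and define

$$P(w)=\max_{x\in\mathcal C}\sum_{(n,d)}x_{n,d}\,\mathrm{dist}_w(n,d),\qquad M(w)=\max_{S\text{ a schedule}}w(S).$$

Summing the weights along the routes gives

$$P(w)\le M(w).\tag{2}$$

*Definition 2 (Efficiency and cost):* A control scheme has *efficiency* $\sigma$ at *cost* $b$ if the following holds for independent Bernoulli arrivals with any rates $x\in\sigma\mathcal C$, starting from empty queues. For every $t\ge1$, the first $t$ slots use at most $bt$ operations in total, and the expected total backlog, averaged over these slots, is at most $b$.

An *estimator* has efficiency $\sigma$ at cost $b$ if, given $x$, it returns a number in $[\sigma\lambda(x),\lambda(x)]$ within $b$ operations. Factors polynomial in the bit length of the input are suppressed.

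The bound is required for every $t$, since otherwise an exponentially long initial computation would be free. In the lower bounds, a scheme may be centralized and randomized, and may know $x$. Our goal is to find the least cost of efficiency $1-\varepsilon$, for $0<\varepsilon\le1/2$.

## III. Generic Cross-Layer Scheme

Let $Q_n^{(d)}[t]$ be the backlog at node $n$ for destination $d$, with $Q_d^{(d)}=0$. As in [1], link $(n,n')$ has weight

$$W_{(n,n')}=\max_d\big|Q_n^{(d)}-Q_{n'}^{(d)}\big|.$$

The schedulers of [1] aim at $M(W)$. Computing $M(\cdot)$ is APX-hard even for $q=2$ and bounded degree [18]. We aim at the smaller quantity $P(W)$.

*Definition 3 (Generic scheme):* Let $\theta=\varepsilon/(2\chi)$. Scheduling and routing use a common snapshot of the queues that is at most $T\ge0$ slots old.

SCHEDULING: Use any schedule $S$ such that

$$W(S)\ge(1-\varepsilon)P(W)+\theta\,W(\mathcal L).\tag{3}$$

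ROUTING: Each link of $S$ serves a destination that attains its weight, from the longer queue to the shorter one.

CONGESTION CONTROL (for elastic traffic): Flow $(n,d)$ injects an amount $X\in[0,1]$ that maximizes $KU_{n,d}(X)-XQ_n^{(d)}[t]$. Here $K>0$, and $U_{n,d}$ is continuous, concave and nondecreasing.

## IV. Analysis

Write $U(x)=\sum U_{n,d}(x_{n,d})$ and $B=3N^2+6TN$.

**Theorem 1:** Start the generic scheme from empty queues, and let $t\ge1$.

(i) For Bernoulli arrivals with rates in $(1-\varepsilon)\mathcal C$,

$$\frac1t\sum_{\tau<t}\mathbb E\|Q[\tau]\|_\infty\le B/\theta.$$

(ii) With congestion control, let $U^*$ be the maximum of $U$ over $(1-\varepsilon)\mathcal C$, and let $\bar x$ be the mean injection rate over the first $t$ slots. Then

$$U(\bar x)\ge U^*-\frac BK,\qquad \frac1t\sum_{\tau<t}\mathbb E\|Q[\tau]\|_\infty\le\frac{B+K(U(\mathbf 1)-U^*)}{\theta}.$$

*Proof:* Let $V=\frac12\|Q\|_2^2$. There are at most $N^2$ queues, and in one slot each loses at most one packet and gains at most two. Squaring the queue recursion gives

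$$V[t+1]-V[t]\le3N^2+\langle Q,X\rangle-\langle Q,S_{out}-S_{in}\rangle,$$

where $X$ is the arrival vector and $S_{out},S_{in}$ are the offered services.

For the snapshot $\hat Q$, the routing rule gives $\langle\hat Q,S_{out}-S_{in}\rangle=W(S)$. Telescoping along a path gives $\mathrm{dist}_W(n,d)\ge\hat Q_n^{(d)}$. Hence $P(W)\ge\langle\hat Q,z\rangle$ for all $z\in\mathcal C$, and $W(\mathcal L)\ge\|\hat Q\|_\infty$.

We apply (3) and then replace $\hat Q$ by $Q$. Since $\|Q-\hat Q\|_\infty\le2T$, each of the three terms changes by at most $2TN$. Thus, for every $x\in(1-\varepsilon)\mathcal C$,

$$V[t+1]-V[t]\le B+\langle Q,X-x\rangle-\theta\|Q\|_\infty.\tag{4}$$

For (i), let $x$ be the arrival rate, take expectations and sum over slots. For (ii), let $x$ attain $U^*$. The controller ensures that $\langle Q,X-x\rangle\le K(U(X)-U^*)$. Summing (4) and using $V\ge0$ and Jensen's inequality gives both claims. ∎

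**Corollary 1:** An estimator of efficiency $1-3\varepsilon$ can be built from $(N/\varepsilon)^{O(1)}$ calls to a scheduler that satisfies (3).

*Proof:* Given $x\in[0,1]^{\text{flows}}$, simulate constant fluid arrivals $x$, with $T=0$, for $t=\lceil2B\chi^2N^6/\varepsilon^2\rceil$ slots. Accept if the final total backlog is at most $N\sqrt{2Bt}$.

If $x\in(1-\varepsilon)\mathcal C$, then (4) gives $V[t]\le Bt$, and we accept. If we accept, then $x$ exceeds the vector of delivered rates by at most $\varepsilon/(\chi N^2)$ in each coordinate. Both the delivered rates and the vector $\mathbf 1/(\chi N^2)$ lie in $\mathcal C$, so $x\in(1+\varepsilon)\mathcal C$.

Now normalize the input so that $\|x\|_\infty=1$, which gives $1/(\chi N^2)\le\lambda(x)\le1$. Test $(1+\varepsilon)^{-i}x$ for $i=0,1,\dots$, and return $(1+\varepsilon)^{-i-1}$ at the first acceptance. ∎

## V. Algorithm Design

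This section proves the upper bound.

**Theorem 2:** Fix $\Delta$ and $q\ge2$. Given any weights $W\ge0$, a schedule that satisfies (3) can be found deterministically in time

$$(k/\varepsilon)^{O(k)}N^{O(1)}\quad\text{if }q=2,\qquad\qquad (2k)^{\,k\,2^{O(\sqrt{\log(1/\varepsilon)})}}N^{O(1)}\quad\text{if }q\ge3.$$

Consequently, there are a control scheme and an estimator of efficiency $1-\varepsilon$ whose costs have this form.

The scheduler has two parts. REDUCE lowers the weights in a way that costs nothing relative to $P$. SOLVE handles the remaining weights by dynamic programming.

For an integer $J\ge1$, set

$$\Lambda=2^J,\qquad h=\begin{cases}1,&q=2,\\ \lceil\sqrt{J+1}\,\rceil,&q\ge3,\end{cases}\qquad\Gamma=(qh+2)\,2^h\chi^{2h+1}.$$

We take the least $J$ for which $10\Gamma/\Lambda\le\theta$. Then $J=O(\log(1/\varepsilon))$. Moreover, $\Gamma=O(1)$ for $q=2$, and $\Gamma=2^{O(\sqrt{\log(1/\varepsilon)})}$ for $q\ge3$.

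Below, $y$ denotes nonnegative integer weights, and $\mu_i(f)=\max\{y_e:e\in I^i(f)\}$.

### A. REDUCE Algorithm

A schedule $S$ is *locally optimal* for $y$ if $y_f\le y(S\cap I(f))$ for every link $f$. If $f$ violates this, replacing $S\cap I(f)$ by $f$ increases the weight. Any schedule can therefore be made locally optimal in at most $y(\mathcal L)$ steps, without losing weight.

The next lemma says that a link is close, in the metric $y$, to a scheduled link of comparable or larger weight. It is the only place where the proofs for $q=2$ and $q\ge3$ differ.

**Lemma 1:** Let $S$ be locally optimal for $y$. Suppose that $y_f>0$ and $\mu_h(f)\le2\Lambda y_f$. Then there are a link $e\in S\cap I^h(f)$ and a connected set of links that contains $e$ and $f$ and has weight at most $\Gamma y_e$.

*Proof:* Suppose that $q=2$. Let $g$ be the heaviest among $f$ and the links that join an end of $f$ to a node covered by $S$. We claim that $S\cap I(g)\subseteq I(f)$.

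This is clear if $g=f$. Otherwise $g=(z,u)$, where $z$ is an end of $f$ and $u$ is covered by $S$. The only link of $S$ with an end within one hop of $u$ is the link that covers $u$. Thus every link of $S\cap I(g)$ has an end within one hop of $z$, which proves the claim.

Local optimality at $g$ now gives $e\in S\cap I(f)$ with $y_g\le\chi y_e$. Either $e$ meets $f$, or they are joined by a link of weight at most $y_g$. The resulting connected set has weight at most $(2\chi+1)y_e$.

Suppose that $q\ge3$. Let $f_0=f$, and let $f_{i+1}$ be a heaviest link of $I(f_i)$. The weights of these links are nondecreasing. Since $2^{h^2}\ge2\Lambda$, some $i<h$ has $y_{f_{i+1}}\le2^hy_{f_i}$. Choose $e\in S\cap I(f_i)$ with $y_{f_i}\le\chi y_e$.

Connect $f_0,\dots,f_i,e$ in order by shortest paths in the line graph. This uses at most $qh+1$ links, each of weight at most $y_{f_{i+1}}\le2^h\chi y_e$. ∎

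Call $f$ *smooth* if $y_f\ge4\Gamma$ and $\mu_h(f)\le\Lambda y_f$. For a node $v$, an integer $r\ge2$ and $j\in\{0,J\}$, define

$$\mathrm{vol}(v,r,j)=\sum_f\min(y_f,r).$$

The sum runs over the smooth links $f$ that have an end within $y$-distance $r$ of $v$ and satisfy $\mu_h(f)\le2^jr$. Put $c=72\Gamma^3k$. We call $y$ *thin* if

$$\mathrm{vol}(v,r,j)\le c\,(j+1)\,r\quad\text{for all }v,r,j.\tag{5}$$

*Definition 4 (REDUCE step):* Given $(v,r,j)$ that violates (5), let $A$ be the set of links $e$ that have $y_e\le2^jr$ and have both ends within $y$-distance $r+2\Gamma y_e$ of $v$. Let $\xi_e=\lfloor\min(y_e,r)/2\rfloor$ for $e\in A$, and $\xi_e=0$ otherwise. Replace $y$ by $y'=y-\xi$.

**Proposition 1:** A REDUCE step strictly decreases the total weight. Every schedule $S$ that is locally optimal for $y'$ satisfies

$$P(y)-y(S)\le P(y')-y'(S).$$

*Proof:* Note that $y/2\le y'\le y$. We first bound the decrease in distances.

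Let $\Pi$ be a $y'$-shortest path, and let $R=2^ir$ with $0\le i\le j$. The links of $\Pi\cap A$ with $y_e\le R$ have both ends within $y$-distance $3\Gamma R$ of $v$. The subpath that spans them is $y'$-shortest, so its $y'$-length is at most $6\Gamma R$. Their total $y$-weight is thus at most $12\Gamma R$.

Taking $i=0$, the links with $y_e\le r$ contribute at most $6\Gamma r$ to $\xi(\Pi)$. For $i\ge1$, at most $24\Gamma$ links of $\Pi\cap A$ have $R/2<y_e\le R$, and they contribute at most $12\Gamma r$. Hence every distance decreases by at most $12\Gamma(j+1)r$. By (1),

$$P(y)-P(y')\le12\Gamma k(j+1)r.\tag{6}$$

Next, let $f$ be counted in $\mathrm{vol}(v,r,j)$. Since $f$ is smooth for $y$, Lemma 1 applies to $f$ with the weights $y'$. It gives a link $e\in S\cap I^h(f)$ and a connected set that contains $e$ and $f$ and has $y$-weight at most $2\Gamma y_e$. Also $y_e\le\mu_h(f)\le2^jr$. Therefore $e\in A$ and $y_e\ge y_f/(2\Gamma)\ge2$, so

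$$\xi_e\ge\frac{\min(y_e,r)}3\ge\frac{\min(y_f,r)}{6\Gamma}.$$

Each $e$ arises from at most $\chi^h\le\Gamma$ links $f$. It follows that

$$y(S)-y'(S)=\xi(S)\ge\frac{\mathrm{vol}(v,r,j)}{6\Gamma^2}>12\Gamma k(j+1)r.$$

This shows that $\xi\ne0$, and together with (6) it proves the inequality. ∎

### B. SOLVE Algorithm

Call $f$ *retained* if $y_f\ge20\Gamma$ and $\mu_{2h+1}(f)\le\Lambda y_f/5$. A link that fails the second condition can be charged to the heaviest link of $I^{2h+1}(f)$, and each link is charged at most $\Gamma$ times. The links that are not retained therefore have total weight at most

$$20\Gamma L+5\Gamma y(\mathcal L)/\Lambda\le20\Gamma L+\theta\,y(\mathcal L)/2.\tag{7}$$

**Proposition 2:** If $y$ is thin, then the conflict graph on the retained links has treewidth $O\big(\Gamma^6k\,(J+\log(\Gamma k))\big)$.

The proof is in the Appendix.

A maximum-weight independent set in a graph of treewidth $\tau$ can be found in time $2^{O(\tau)}$ times a polynomial, including the construction of a tree decomposition [19, Ch. 7]. SOLVE uses this to find a heaviest schedule of retained links.

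*Proof of Theorem 2:* We may assume that $W\neq0$. Put

$$u=\frac{\theta\,W(\mathcal L)}{2(kN+20\Gamma L)},\qquad y^0=\lfloor W/u\rfloor.$$

Then $y^0(\mathcal L)=(N/\varepsilon)^{O(1)}$. Rounding shortens each simple path by at most $uN$, so (1) gives $P(W)\le uP(y^0)+ukN$.

Apply REDUCE steps to obtain $y^0,y^1,\dots,y^n$, with $y^n$ thin. There are at most $y^0(\mathcal L)$ steps, and only radii $r\le y^0(\mathcal L)$ can violate (5). This phase takes time $(N/\varepsilon)^{O(1)}$.

Apply SOLVE to $y^n$. By (2) and (7), its schedule $S$ satisfies

$$P(y^n)-y^n(S)\le20\Gamma L+\theta\,y^0(\mathcal L)/2.$$

For $i=n,\dots,1$ in turn, make $S$ locally optimal for $y^i$. By Proposition 1, the final schedule satisfies the same bound with $y^0$ in place of $y^n$. Multiplying by $u$ gives $W(S)\ge P(W)-\theta W(\mathcal L)$.

Let $S_0$ be the heaviest class of a partition of $\mathcal L$ into $\chi$ schedules. The heavier of $S$ and $S_0$ has weight at least

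$$(1-\varepsilon)W(S)+\varepsilon W(S_0)\ge(1-\varepsilon)P(W)-\theta W(\mathcal L)+2\theta W(\mathcal L),$$

which is (3). The running time follows from Proposition 2. The last assertion follows from Theorem 1 and from Corollary 1 applied with $\varepsilon/3$. ∎

*Remark 1:* Routing and congestion control are local, but the scheduler is not. In each stage, one node can collect the weights over a spanning tree, compute $S$ and send it back. This needs polynomially many control messages, and the parameter $T$ accounts for the delay.

## VI. Lower Bounds

We use the following standard forms of ETH [20] and Gap-ETH [21], [22]. Both concern 3-CNF formulas with $m$ clauses in which each variable occurs at most some fixed number of times, and both refer to bounded-error randomized algorithms.

- **ETH:** For some $a_0>0$, satisfiability cannot be decided in time $O(2^{a_0m})$.
- **Gap-ETH:** For some $a_0,\eta_0>0$, that time does not suffice to distinguish satisfiable formulas from those in which every assignment violates at least $\eta_0m$ clauses.

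The first lemma turns a control scheme into a decision procedure, in the manner of [8].

**Lemma 2:** Let $x$ have entries in $[1/(q+1),1]$, and let $\zeta>0$. A scheme or estimator of efficiency $\sigma$ and cost $b$ distinguishes $x\in\mathcal C$ from $\lambda(x)\le\sigma-\zeta$ in randomized time $(b/\zeta)^2N^{O(1)}$.

*Proof:* For an estimator this is immediate. For a scheme, let $t=\lceil12(q+1)(N^2/\zeta^2+b/\zeta)\rceil$. Simulate arrivals of rates $\sigma x$ up to a uniformly random time $\tau\in\{t,\dots,2t-1\}$. Accept if the backlog is then at most $6b$.

If $x\in\mathcal C$, the expected backlog at time $\tau$ is at most $2b$, so we accept with probability at least $2/3$.

Suppose that $\lambda(x)\le\sigma-\zeta$. The delivered rates lie in $\mathcal C$, so some flow has delivered at most $(\sigma-\zeta)x_{n,d}\tau$ packets. By Chebyshev's inequality and a union bound, with probability at least $2/3$ every flow has had at least $(\sigma-\zeta/2)x_{n,d}\tau$ arrivals. The backlog then exceeds $6b$. ∎

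A *labelled graph* $H$ is a graph whose vertices, called labels, are partitioned into $m$ nonempty cliques, called groups. It is *satisfiable* if it has an independent set of size $m$. It is *$\beta$-unsatisfiable* if every independent set has size at most $\beta m$. The following fact is standard, and its derivation is recalled in the Appendix.

**Lemma 3:** For each $\beta>0$ there is a degree bound under which it is NP-hard to distinguish satisfiable from $\beta$-unsatisfiable labelled graphs. Under Gap-ETH, this task needs time $2^{\Omega(m)}$.

In each reduction we bound $\lambda(x)$ through (2), which gives, for every $w\geq 0$,

$$\lambda(x)\sum x_{n,d}\,\mathrm{dist}_w(n,d)\le M(w).\tag{8}$$

A potential $\varphi$ on the nodes *induces* the weights $w_{(a,b)}=|\varphi(a)-\varphi(b)|$. These satisfy $\mathrm{dist}_w(n,d)\ge|\varphi(n)-\varphi(d)|$.

All the constructions face the same difficulty: a link that is added to create a conflict can also be used as a shortcut.

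### A. The Number of Flows

**Theorem 3:** Assume Gap-ETH, and fix $q\ge2$ and $\sigma\in(0,1]$. There are $\Delta$ and $a>0$ such that no scheme or estimator has efficiency $\sigma$ at cost $k^{ak}N^{O(1)}$ on all networks of degree at most $\Delta$ with $k$ flows. Cost $N^{O(1)}$ is impossible even if the number of flows is limited to a given function that is $\omega(\log N/\log\log N)$.

*Proof:* Take $H$ from Lemma 3 with $\beta=\sigma/(4(q+1))$. For each group $i$, create nodes $p_i$ and $p_i'$, and make each label of the group a node adjacent to both. Call the links at $p_i$ that lead to labels *entry links*. For each edge of $H$ between different groups, join its two labels by a new path of $q-1$ links, called a *connector*.

We will arrange the groups into chains. If $j$ follows $i$ in a chain, we add a *chain link* $(p_i',p_j)$. Each chain carries one flow, of rate $1/(q+1)$, from its first node $p_i$ to its last node $p_j'$. Whatever the chains, there are at most $C_0m$ links for a constant $C_0\ge1$. Put $\eta=\beta/C_0$.

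Let $\bar H$ be the graph on the groups obtained by contracting them, and let $D$ bound its degree. Put

$$g=\lfloor\tfrac12\log_{D+2}m\rfloor,\qquad \ell=\lfloor\eta g/2\rfloor.$$

Build chains of $\ell$ groups greedily. Extend the current chain by an unused group at distance at least $g$ from its last group, and add the new chain edge to $\bar H$. Degrees stay at most $D+2$, so such a group exists while more than $\sqrt m$ groups are unused. Then close the current chain, and let each unused group form its own chain.

This gives $k\le m/\ell+\sqrt m+1=O(m/\log m)$. Every cycle of $\bar H$ that contains a chain edge has length more than $g$, as one sees from its most recently added edge.

Suppose that $H$ is satisfiable, and route each flow through the chosen labels. Every connector has an unchosen end. A path that joins two route nodes and uses a connector therefore has at least $q$ links. Hence the routes conflict only as separate bare paths do. Coloring each route periodically with $q+1$ colors shows that $x\in\mathcal C$.

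Suppose that $H$ is $\beta$-unsatisfiable. Give weight $1$ to entry links, weight $\eta$ to connector and chain links, and weight $0$ to the others. The entry links of a schedule determine an independent set of $H$, so $M(w)\le2\beta m$.

Consider a simple path between the ends of a chain of $\ell'\le\ell$ groups. If it has at least $\ell/\eta$ links of weight $\eta$, its length is at least $\ell'$. Otherwise it uses every chain link of this chain. Indeed, if it omitted one, its image in $\bar H$ and the chain would contain a cycle through that edge of length less than $\ell/\eta+\ell\le g$. The path thus visits every $p_i$ of the chain and uses an entry link at each. Again its length is at least $\ell'$.

The distances of the flows sum to at least $m$, so (8) gives $\lambda(x)\le2\beta(q+1)=\sigma/2$. Since $k\log k=O(m)$, Lemma 2 yields a test that runs in time $2^{O(am)}m^{O(1)}$. For small $a$, this contradicts Lemma 3.

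For the last claim, add isolated nodes until $N=\lceil2^{a'm}\rceil$, with $a'>0$ a small constant. For large $m$, the $O(m/\log m)$ flows are within the permitted number. Polynomial cost would then give a test that runs in time $2^{O(a'm)}$. ∎

### B. Accuracy Under Secondary Interference

**Theorem 4:** Let $q=2$ and assume ETH. There are $\Delta$, $k_0$ and $a>0$ such that, for each fixed $k\ge k_0$, no scheme or estimator attains efficiency $1-\varepsilon$ at cost $(1/\varepsilon)^{ak}N^{O(1)}$ for all $\varepsilon$ and all networks of degree at most $\Delta$ with at most $k$ flows.

*Proof:* Take a bounded-occurrence formula with $m$ clauses. Let $\kappa=\lfloor k/3\rfloor$ and $\ell=\lceil m/\kappa\rceil$. After adding clauses on fresh variables, arrange the clauses in $\kappa$ chains of length $\ell$.

Each chain has three *lanes*. A lane has a junction node at each end and one between any two consecutive clauses. For each literal of a clause and each lane, join the two junctions around the clause by a new path of three links. The six inner nodes that belong to one literal occurrence form a *block*. Add all 36 links between two blocks if they belong to the same clause or to complementary literals, and call these *joining links*.

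Each lane carries a flow of rate $1/3$ between its end junctions. The degree is bounded independently of $k$.

If the formula is satisfiable, choose a true literal in each clause. The chosen blocks and the junctions induce $3\kappa$ disjoint paths, so $x\in\mathcal C$.

Suppose that the formula is unsatisfiable. Give the $j$th clause of each chain the scale $\omega=4^{\ell-j}$. Along each three-link path of this clause, let $\varphi$ take the values $4\omega,3\omega,2\omega,\omega$. These values agree at the junctions. Use the induced weights, and put

$$Z=\sum_{\text{clauses}}3\omega=\kappa(4^\ell-1).$$

Then $\sum x_{n,d}\,\mathrm{dist}_w(n,d)\ge Z$.

Given a schedule, charge each of its links to a clause of largest scale among those whose blocks it touches. A joining link that is charged to a clause of scale $\omega$ has weight less than $3\omega$. It also conflicts with every other link that touches a block of this clause. The total charge of the clause is then less than $3\omega$.

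If no joining link is charged to the clause, then its charged links touch a single block, and there is at most one in each lane. The charge is then at most $3\omega$.

If every clause had charge $3\omega$, the schedule would select one block per clause, with no joining links between the selected blocks. These blocks would give a satisfying assignment. Since the weights are integers, $M(w)\le Z-1$, and (8) gives $\lambda(x)\le1-1/Z$.

Apply Lemma 2 with $\varepsilon=\zeta=1/(2Z)$. For fixed $k$ we have $1/\varepsilon=O(2^{10m/k})$, so the test takes time $2^{(20a+20/k)m}m^{O(1)}$. This contradicts ETH when $a$ is small and $k$ is large. ∎

*Remark 2:* With $\kappa=1$, the reduction shows that deciding whether $(\frac13,\frac13,\frac13)\in\mathcal C$ is NP-hard for three flows at bounded degree.

### C. Accuracy Under Higher-Order Interference

For $q\ge3$, a busy link can block a connector without blocking the links at its two ends. The next construction uses this recursively.

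**Theorem 5:** Fix $q\ge3$ and assume ETH. There are $\Delta$ and $a>0$ such that no scheme or estimator attains efficiency $1-\varepsilon$ at cost

$$2^{\,2^{a\sqrt{\log(1/\varepsilon)}}}N^{O(1)}$$

for all $\varepsilon$ and all networks of degree at most $\Delta$ with two flows. In particular, cost $(N/\varepsilon)^{O(1)}$ is impossible.

*Proof:* Take $H$ from Lemma 3 with $\beta=1/(2(q+1))$.

*Construction.* Begin a *main line* with nodes $n_0,\dots,n_m$, and make each label of group $i$ a node adjacent to $n_{i-1}$ and $n_i$. Add connectors of $q-1$ links as in Theorem 3. The inner nodes of connectors that are adjacent to labels are the *targets of level $0$*.

While level $i$ has more than $2q$ targets, split them into as few *batches* of size at most $2q$ as possible. For each batch, do the following.

1. Extend the main line by a path of $q+1$ links. This path is the *guard* of the batch, and it has level $i+1$.
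2. Give each of the $q$ inner nodes $u$ of the guard a new neighbor $p(u)$.
3. Join each $p(u)$ to each target in the batch by a new *private path* of $q-2$ links.

The nodes $p(u)$ are the targets of level $i+1$. If level $i$ has $t_i$ targets, then $t_{i+1}\le t_i/2+q$. The process therefore reaches a level $i^*=O(\log m)$ with at most $2q$ targets.

These targets form the last batch. Its guard, of level $i^*+1$, is a single new link $(u_0,u_1)$ off the main line. Give $u_0$ a new neighbor $p(u_0)$, and join it to the batch by private paths as before.

The network has bounded degree and polynomial size. One flow, of rate $1/(q+1)$, joins the two ends of the main line. The other, of rate $1$, goes from $u_0$ to $u_1$.

*The satisfiable case.* Let $\Pi$ be the route along the main line through the chosen labels. Consider a simple path between two nodes of $\Pi\cup\{u_0,u_1\}$.

If it uses a link of a private path, it traverses that whole path. Both ends of a private path lie outside $\Pi\cup\{u_0,u_1\}$, so it has at least $q$ links. If it uses no private link but uses a connector, it traverses the whole connector. One end of the connector is an unchosen label, so again it has at least $q$ links. Every other path is either the link $(u_0,u_1)$ or no shorter than the corresponding part of $\Pi$.

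Thus the links of $\Pi$ conflict only as on a bare path, and none conflicts with $(u_0,u_1)$. Hence $x\in\mathcal C$.

*The $\beta$-unsatisfiable case.* Let $\varphi=i$ on $n_i$ and on the labels of group $i$, and put $\Phi_0=m$. Give each guard of level $i+1$ the scale $\omega_{i+1}=4q\Phi_i$. On the main line, let $\varphi$ increase by this amount along each link of such a guard, and let $\Phi_{i+1}$ be its value after the last guard of that level. Put $\varphi(u_1)=\omega_{i^*+1}$, and $\varphi=0$ at all remaining nodes.

Let $\Omega$ be the sum of the scales of all guards. Since $\Phi_{i+1}=O(m)\Phi_i$, we have $\Omega=2^{O(\log^2m)}$. For the induced weights,

$$\sum x_{n,d}\,\mathrm{dist}_w(n,d)\ge\Omega+\frac m{q+1}=\Omega+2\beta m.$$

The links of positive weight are of three kinds:

- Links from $n_{i-1}$ to the labels of group $i$ have weight $1$. Those in a schedule determine an independent set of $H$, so they contribute at most $\beta m$.
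- The links of a guard have weight equal to its scale.
- *Exit links* join the main line to a target. A target of level $i$ has at most two, each of weight at most $\Phi_i$.

The links of one guard conflict with each other. Each of them also has an end within $q-1$ hops of every target in its batch, so it conflicts with all exit links of that batch. These exit links have total weight at most $4q\Phi_i$, the scale of the guard. Hence a guard and the exit links of its batch together contribute at most that scale to any schedule.

It follows that $M(w)\le\Omega+\beta m$. By (8),

$$\lambda(x)\le\frac{\Omega+\beta m}{\Omega+2\beta m}=:1-2\varepsilon,\qquad\text{where }\log(1/\varepsilon)=O(\log^2m).$$

Lemma 2 with $\zeta=\varepsilon$ gives a test that runs in time $2^{m^{O(a)}+O(\log^2m)}$. The reduction in Lemma 3 is polynomial. For small $a$, this test therefore decides satisfiability in subexponential time, contrary to ETH. ∎

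### D. Networks of Unbounded Degree

For one flow and $q=2$, the capacity lies between $1/3$ and $1$, because a shortest path supports rate $1/3$. Efficiency $1/3$ is thus easy to attain at any degree.

**Theorem 6:** Let $q=2$, and fix $\sigma>1/2$. For a single flow on networks of unrestricted degree, estimation with efficiency $\sigma$ is NP-hard. No scheme has efficiency $\sigma$ at cost $N^{O(1)}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof:* Take $H$ from Lemma 3 with $\beta$ small and $m\ge1/\beta$. Put $r=\lceil2\beta m\rceil$ and $\ell=\lceil r/\beta\rceil$.

Take copies $H_0,\dots,H_\ell$ of $H$, called layers. Add all links between $H_i$ and $H_j$ whenever $1\le|i-j|\le r$, and call them *direct links*. Join the copies of each label in consecutive layers through a new relay node. Make the source adjacent to all of $H_0$, and the destination adjacent to all of $H_\ell$.

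If $H$ is satisfiable, split a rate $x$ equally among the $m$ relay paths of an independent set. Fix a residue modulo $r+1$ and a side, left or right. The used relay links on that side of the layers with that residue form a schedule. Each of these $2(r+1)$ schedules needs time $x/m$. The links at the source can be paired with those at the destination, and together they need time $x$. The capacity is therefore at least

$$\frac1{1+2(r+1)/m}\ge\frac1{1+8\beta}.$$

If $H$ is $\beta$-unsatisfiable, let $\varphi=i$ on $H_i$ and on the relays that follow it. Let $\varphi=0$ at the source and $\varphi=\ell$ at the destination. Fix a schedule, and assign intervals to its links of positive weight as follows.

- A direct link between layers $i<j$ receives $[i,j+r]$. Its weight $j-i\le r$ is at most half of this length.
- The relay links of weight $1$ that enter $H_i$, if there are any, together receive $[i,i+r]$. There are at most $\beta m\le r/2$ of them.

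A direct link between layers $i<j$ excludes all other links that touch layers $i-r,\dots,j+r$. Relay links that enter different layers enter layers more than $r$ apart. The intervals are therefore disjoint, so $M(w)\le(\ell+r)/2$. By (8), the capacity is at most $(1+\beta)/2$.

Choose $\beta$ with $(1+\beta)(1+8\beta)/2<\sigma$. An estimator of efficiency $\sigma$ then separates the two cases. For schemes, apply Lemma 2 with $x=1/(1+8\beta)$. ∎

## VII. Conclusions

On bounded-degree networks, the exponential dependence on $N$ in the guarantees of [1] can be replaced by a dependence on the number of gateways and the accuracy. Under secondary interference the cost is $(k/\varepsilon)^{O(k)}N^{O(1)}$, and both exponents have optimal order under Gap-ETH. Under ETH, polynomial dependence on $1/\varepsilon$ ends at interference order two. For every higher order, the optimal dependence is $\exp\exp\Theta(\sqrt{\log(1/\varepsilon)})$.

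The constants in our exponents are large, and we have not determined their best dependence on $\Delta$. For one flow at unrestricted degree, the exact efficiency threshold between $1/3$ and $1/2$ remains open.

## Appendix

### Proof of Proposition 2

We use the following standard fact [19, Sec. 7.6]. Suppose that for every vertex set $X$ of a graph, one can delete at most $\tau$ vertices so that each remaining component contains at most $|X|/2$ members of $X$. Then the treewidth is $O(\tau)$.

We may treat each component of $\mathcal G$ separately, so assume that $\mathcal G$ is connected. Below, distances are measured by $y$, and components refer to the conflict graph on the retained links. Let $X$ be a nonempty set of retained links.

Say that $f$ is *inside* $(v,\rho)$ if $y_f\le\rho$ and an end of $f$ is within distance $\rho$ of $v$. Let $\rho$ be the least integer such that, for some $v$, more than half of $X$ is inside $(v,\rho)$. Fix such a $v$. Since the links of $X$ are retained, $\rho\ge20\Gamma$. Put

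$$s=\rho/5,\qquad r=\Gamma\rho,\qquad c'=\Gamma^2c.$$

The *anchor* $\pi(f)$ of a link is an end nearest to $v$. Write $d_f=\mathrm{dist}_y(v,\pi(f))$. Let $\mathcal B$ be the set of retained links with $y_f\le\rho$ and $d_f\le2\rho$. We delete three sets.

*Step 1: Links near heavy links.* Let $Z_1=\{f\in\mathcal B:\mu_{h+1}(f)>s\}$. For $f\in Z_1$, choose a link $g$ with $y_g>s$ that is nearest to $f$ in the line graph. The links that precede $g$ on a shortest such path have weight at most $s$. Hence $g$ has an end within distance $2\rho+q(h+1)s\le r$ of $v$. Moreover,

$$y_g>s\ge4\Gamma,\qquad\mu_h(g)\le\mu_{2h+1}(f)\le\Lambda s.$$

So $g$ is smooth and contributes at least $s$ to $\mathrm{vol}(v,r,J)$. By (5), there are at most $5\Gamma c(J+1)$ such links $g$. Each is chosen by at most $\chi^{h+1}\le\Gamma$ links $f$. Thus

$$|Z_1|\le5c'(J+1).$$

Let $\mathcal B'=\mathcal B\setminus Z_1$. For $f\in\mathcal B'$, put $\ell_f=(q+1)\mu_1(f)$. This bounds the distance from $\pi(f)$ to the anchor of any link that conflicts with $f$.

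A heaviest link $g$ of $I(f)$ has $y_g\ge y_f$ and $\mu_h(g)\le\min(s,\Lambda y_f/5)$, and it has an end within distance $2\rho+qs\le r$ of $v$. It therefore contributes $y_g=\mu_1(f)$ to $\mathrm{vol}(v,r,0)$. Each $g$ is chosen at most $\chi$ times, so (5) gives

$$\sum_{f\in\mathcal B'}\ell_f\le(q+1)\chi cr\le c'\rho.\tag{9}$$

*Step 2: An outer boundary.* For $t\in[\rho,2\rho]$, define

$$Z_2=\{f\in\mathcal B':d_f\le t<d_f+\ell_f\},\qquad\mathcal U=\{f\in\mathcal B':d_f+\ell_f\le t\}.$$

By (9) and averaging, we can fix $t$ so that $|Z_2|\le c'$.

Every retained link that conflicts with a member of $\mathcal U$ has weight at most $s$ and an anchor within distance $t$ of $v$. It thus lies in $\mathcal U\cup Z_1\cup Z_2$. So does every retained link inside $(v,\rho)$.

After deleting $Z_1\cup Z_2$, each component is therefore either contained in $\mathcal U$ or holds less than half of $X$. If no component holds more than half of $X$, we are done. Otherwise let $\mathcal K\subseteq\mathcal U$ be the one that does.

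*Step 3: Splitting $\mathcal K$.* Let $Y$ be a maximal set of anchors of $\mathcal K$ with pairwise distances greater than $2s$. We claim that $|Y|\le5c'$.

Assume that $|Y|\ge2$, and let $p\in Y$. Follow a conflict path in $\mathcal K$ from a link anchored at $p$ until the anchor first lies farther than $s$ from $p$. The preceding links are anchored within $s$ of $p$, and their values $\ell_f$ sum to more than $s$. These sets of links are disjoint for different $p$, so (9) proves the claim.

Following [16], choose $R$ uniformly in $[2s,4s]$, and independently order $Y$ uniformly at random. Assign each anchor of $\mathcal K$ to the first point of $Y$ within distance $R$ of it.

Fix two anchors $a,b$, and rank the points of $Y$ by their distance to $\{a,b\}$. If $a$ and $b$ are assigned differently, then the first point whose ball contains either of them contains exactly one. For this to be the point of rank $i$, the radius must fall in an interval of length at most $\mathrm{dist}_y(a,b)$. That point must also precede all points of lower rank. Summing over $i$, the two anchors are separated with probability at most

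$$\frac{\mathrm{dist}_y(a,b)}{2s}\,(1+\ln|Y|).$$

Let $Z_3$ be the set of links of $\mathcal K$ that conflict with a link of $\mathcal K$ whose anchor is assigned differently. By (9), some outcome has

$$|Z_3|\le\tfrac52\chi c'(1+\ln5c').$$

In each component of $\mathcal K\setminus Z_3$, all anchors are within distance $4s\le\rho-1$ of one node $p$, and all weights are at most $s$. The component is thus inside $(p,\rho-1)$. By the minimality of $\rho$, it holds at most half of $X$.

Since $c'=72\Gamma^5k$ and $\chi\le\Gamma$, the set $Z_1\cup Z_2\cup Z_3$ has the required size. ∎

### Proof of Lemma 3

By [23], [24], the gap problem in the statement of Gap-ETH is NP-hard for some $\eta_0>0$. Given such a formula with $m$ clauses, construct a constant-degree regular expander on the clauses whose nontrivial normalized eigenvalues have absolute value at most $\sqrt{\beta\eta_0}$ (see [25]).

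Following [26], let the labels of group $i$ be the assignments to the variables of the clauses adjacent to $i$ that satisfy all these clauses. If some group is empty, the formula is unsatisfiable and nothing remains to be decided. Join two labels when they disagree on a variable. The resulting labelled graph has $m$ groups and bounded degree, and it is satisfiable if the formula is.

Conversely, an independent set that meets a set $A'$ of groups extends to a full assignment. The set $A$ of clauses that this assignment violates has no expander edge to $A'$. The expander mixing lemma gives $|A||A'|\le\beta\eta_0m^2$. If $|A|\ge\eta_0m$, then $|A'|\le\beta m$. ∎
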